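# Limits of Small Gradient Norm Bounds for Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, He and Udell showed that the regret on smooth convex losses is controlled by $G_T^\star$, the cumulative squared gradient norm at the best decision in hindsight. Their bound refines the small-loss bound, which also controls the gradients at the learner's own decisions. We show that the refinement loses this property, and we determine by how much. When $G_T^\star$ is bounded by a constant, the minimax cumulative squared gradient norm of a deterministic learner with gradient feedback is $\Theta(1)$ in dimension one, $\Theta(T^{1/3})$ in dimension two, $\Theta(\sqrt{T/\log T})$ in dimension three, and $\Theta(\sqrt T)$ in every higher dimension. We also obtain the tight dependence on $G_T^\star$, and the minimax rate for randomized learners with full information. Finally, replacing $G_T^\star$ by the smallest cumulative squared gradient norm $G$ over all decisions raises the minimax regret from order $\sqrt G$ to order $(TG)^{1/4}$.

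## 1 Introduction

In online convex optimization (OCO), a learner picks decisions $x^1,\dots,x^T$ from a convex set $\mathcal X\subseteq\mathbb R^n$ of diameter $D$, and an adversary answers each $x^t$ with a convex loss $\ell_t$. Performance is measured by the regret
$$\textstyle\rho_T(x):=\sum_{t=1}^T[\ell_t(x^t)-\ell_t(x)],$$
usually at a minimizer $x^\star$ of $\sum_t\ell_t$ over $\mathcal X$. Many adaptive algorithms bound the regret through the *learner's non-stationarity*
$$\textstyle S_T:=\sum_{t=1}^T\|\nabla\ell_t(x^t)\|^2 .$$
For instance, AdaGrad-Norm [12, 16], with step sizes $D/\sqrt{2S_t}$, guarantees
$$\textstyle\rho_T(x)\le\sum_{t=1}^T\langle\nabla\ell_t(x^t),x^t-x\rangle\le D\sqrt{2S_T}\qquad\text{for all }x\in\mathcal X.\tag{1}$$

For $L$-smooth losses, the small-loss analysis [15] bounds $S_T$ by $L_T^\star:=\sum_t[\ell_t(x^\star)-\inf\ell_t]$. Smoothness gives $S_T\le2L(L_T^\star+\rho_T(x^\star))$, and (1) then yields
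$$S_T\le4LL_T^\star+8L^2D^2.\tag{2}$$
Gao, He and Udell [5] recently introduced a sharper quantity. With $G_T(x):=\sum_t\|\nabla\ell_t(x)\|^2$ and $G_T^\star:=G_T(x^\star)\le2LL_T^\star$, they proved
$$\rho_T(x^\star)\le D\sqrt{2G_T^\star}+LD^2.\tag{3}$$

The analogy with small losses suggests two ways to strengthen (3). The first is to replace $LL_T^\star$ by $G_T^\star$ in (2) itself. The learner would then be almost as stationary as the comparator, and (3) would follow from (1) up to constants. The second is to replace $G_T^\star$ by $G_T^{\min}:=\min_{x\in\mathcal X}G_T(x)$, an alternative definition mentioned in [5, Remark 3]. For small losses there is no such distinction, because $x^\star$ also minimizes the quantity in the bound.

**Contributions.** We show that both strengthenings fail, and we find the bounds that hold in their place.

- We determine the minimax value of $S_T$ for deterministic learners with gradient feedback, up to absolute constants, in every dimension (**Theorem 3.1**). The analog of (2) holds only for $n=1$. AdaGrad-Norm is optimal for $n\ge4$, and dimensions two and three each have their own rate.
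- We show that the minimax regret in terms of $G_T^{\min}$ has order $(TG_T^{\min})^{1/4}$. We also show that small regret and small non-stationarity are incompatible, even on a line (**Theorem 2.1**).
- We prove lower bounds for full information and for randomization separately, and we find the minimax rate when both are available (**Theorems 4.1–4.3**).

**Table 1.** Minimax non-stationarity when $L=D=1$ and $G_T^\star\le1$.

| Learner | Feedback | $n=1$ | $n=2$ | $n=3$ | Larger $n$ |
|---|---|---|---|---|---|
| Deterministic | Gradient | $\Theta(1)$ | $\Theta(T^{1/3})$ | $\Theta(\sqrt{T/\log T})$ | $\Theta(\sqrt T)$ for $n\ge4$ |
| Deterministic | Full | $\Theta(1)$ | $\Omega(T^{1/4})$ | $\Omega(T^{1/4})$ | $\Theta(\sqrt T)$ for $n\ge7$ |
| Randomized | Gradient | $\Theta(1)$ | open | open | $\Theta(\sqrt T)$ for $n\ge2+\log T$ |
| Randomized | Full | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(\min\{n,\sqrt T\})$ |

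### 1.1 Related literature

**Problem-dependent regret.** The closest work is [5]. Its lower bound uses linear losses, for which $S_T=G_T^\star=G_T^{\min}$, so it cannot separate these quantities. Later work gives minimax small-loss bounds relative to the constrained per-round minima, for linear losses [9] and general convex losses [14]. Those results compare function values. They do not compare $S_T$ with $G_T^\star$.

**Gradient norms as the objective.** Up to the treatment of constraints, $S_T$ is the local regret of Hazan, Singh and Zhang [6] with window length one. Kwon [8] converts regret bounds into bounds on the squared residuals of one nonexpansive map that has a fixed point. Our **Proposition 2.1** is the same argument with an error term. A similar square-root loss appears in agnostic learning of a single neuron by gradient descent [2]. We are not aware of earlier minimax rates for $S_T$ in terms of $G_T^\star$ or $G_T^{\min}$.

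**Techniques.** We run Hedge [3] along a hierarchical partition, following the chaining algorithms of [1, 4]. Playing the median or centroid of a weight distribution is familiar from robust search [7, 13]. The new ingredient in our upper bound is the central point of **Lemma 3.3**.

### 1.2 Notations

Norms are Euclidean, $e_1,\dots,e_n$ is the standard basis, and $a_+:=\max\{a,0\}$. Logarithms are natural. The symbols $\mathcal O,\Omega,\Theta$ hide only absolute constants.

## 2 Non-stationarity and the smallest gradient norm

This section fixes the model, gives a dimension-free upper bound, and settles the regret in terms of $G_T^{\min}$. We take $T\ge4$ and use the following assumptions.

- **A1:** Each $\ell_t:\mathbb R^n\to\mathbb R$ is convex and $L$-smooth.
- **A2:** $\mathcal X$ is compact and convex, with diameter at most $D$.
- **A3:** $G_T^{\min}\le G$, where $G=\varepsilon^2TL^2D^2$ for some $\varepsilon\in[T^{-1/2},1]$.

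The range in **A3** is $L^2D^2\le G\le TL^2D^2$. For smaller $G$, the bound (3) is dominated by $LD^2$. For larger $G$, smoothness gives $S_T\le4G$ for every learner.

A learner with *gradient feedback* observes $\ell_t(x^t)$ and $\nabla\ell_t(x^t)$ after playing $x^t$. A learner with *full information* observes all of $\ell_t$. Learners may know $L,D,T$ and $G$. Randomized learners face loss sequences fixed in advance. **In every lower bound, $\mathcal X$ is the Euclidean ball of diameter $D$.** The lower bounds in Sections 3 and 4 hold under the promise $G_T^\star\le G$, which is stronger than **A3**.

### 2.1 A dimension-free upper bound

**Proposition 2.1.** *Under **A1** and **A2**, AdaGrad-Norm satisfies*
$$S_T\le4G_T^{\min}+8L^2D^2+4LD\sqrt{TG_T^{\min}}.$$
*Under **A3**, it follows that $S_T\le16LD\sqrt{TG}$ and $\rho_T(x^\star)\le6D\sqrt{LD}\,(TG)^{1/4}$.*

The last term of the display has no counterpart in (2). The rest of the paper determines when it is necessary.

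### 2.2 Lower bound for the regret

**Theorem 2.1.** *For every $n\ge1$, there are i.i.d. losses that surely satisfy **A1** and **A3**, and on which every randomized full-information learner has*
$$\mathbb E[\rho_T(x^\star)]=\Omega\big(D\sqrt{LD}\,(TG)^{1/4}\big)\qquad\text{and}\qquad\mathbb E[L\rho_T(x^\star)+S_T]=\Omega\big(LD\sqrt{TG}\big).$$

The first bound matches **Proposition 2.1**. In particular, $G_T^{\min}$ cannot replace $G_T^\star$ in (3), whatever the algorithm.

*Remark 1.* The instance has $\mathbb E[G_T^\star]=\mathcal O(LD\sqrt{TG})$. For large $T$, the second bound therefore forces $\mathbb E[S_T]=\Omega(LD\sqrt{TG})$ on every learner that satisfies (3). To achieve smaller non-stationarity under **A3**, a learner must give up the $G^\star$ regret guarantee.

## 3 Upper and lower bound for the non-stationarity

This section treats $S_T$ as the learner's only objective. Define
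$$\psi_1(\varepsilon):=\varepsilon^2,\qquad\psi_2(\varepsilon):=\varepsilon^{4/3},\qquad\psi_3(\varepsilon):=\frac{\varepsilon}{\sqrt{1+\log(1/\varepsilon)}},\qquad\psi_n(\varepsilon):=\varepsilon\quad(n\ge4).$$

**Theorem 3.1.** *Consider deterministic learners with gradient feedback in dimension $n\ge1$.*

1. *Some learner guarantees $S_T=\mathcal O(TL^2D^2\psi_n(\varepsilon))$ under **A1**–**A3**.*
2. *For every learner, there are quadratic losses satisfying **A1** and $G_T^\star\le G$ on which $S_T\ge\frac1{48}TL^2D^2\psi_n(\varepsilon)$.*

For $L=D=1$, the four rates are of order
$$G,\qquad T^{1/3}G^{2/3},\qquad\sqrt{TG/\log(2T/G)},\qquad\sqrt{TG}.$$

By rescaling, we take $L=2$ for the rest of the section. Both parts of the theorem rest on an exact description of what one gradient reveals about the gradient norm elsewhere.

**Lemma 3.1.** *For $u,x,g\in\mathbb R^n$, the minimum of $\|\nabla\ell(u)\|$ over convex $2$-smooth functions with $\nabla\ell(x)=g$ equals*
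$$\beta(u;x,g):=\big(\|u-x+g\|-\|u-x\|\big)_+ .$$
*It is attained by a quadratic with $\ell(x)=0$.*

**Lower bound.** The adversary hides $u$ in a hyperplane and always returns a gradient of length $\gamma$ normal to it. The learner pays $\gamma^2$ per round. By **Lemma 3.1**, a comparator at distance $r\ge\gamma$ from the learner need pay at most $\gamma^4/r^2$. In dimension $n-1$, the function $r^{-2}$ is integrable at the origin exactly when $n\ge4$. The divergence is logarithmic for $n=3$ and polynomial for $n=2$, which explains the rates.

**Upper bound.** Take $D=1$. The learner first maintains a distribution over comparators that is competitive with the best one.

**Lemma 3.2.** *Let $\phi_1,\dots,\phi_T:\mathcal X\to[0,\infty)$ be $2$-Lipschitz. There is a deterministic rule that maps $\phi_1,\dots,\phi_{t-1}$ to a finitely supported distribution $p_t$ on $\mathcal X$ such that, for an absolute constant $C_0$ and all $x\in\mathcal X$,*
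$$\textstyle\sum_{t=1}^T\mathbb E_{u\sim p_t}[\phi_t(u)^2]\le C_0\big(\sum_{t=1}^T\phi_t(x)^2+n\big).$$

The learner must then replace $p_t$ by a single point. The squared gradient norm is not convex, so Jensen's inequality does not apply. We need a point at which a large gradient forces large gradients on average under $p_t$. A maximizer of a logarithmic potential has this property, with the best possible dependence on the scale.

**Lemma 3.3.** *Let $n\in\{2,3\}$ and $\gamma\in(0,\frac12]$, and let $p$ be a finitely supported distribution on $\mathcal X$. The function*
$$\Phi_p(x):=\mathbb E_{u\sim p}\Big[\log\frac{\|u-x\|^2+1}{\|u-x\|^2+\gamma^2}\Big]$$
*attains its maximum over $\mathbb R^n$. Every maximizer $x$ lies in $\mathcal X$ and satisfies*
$$\mathbb E_{u\sim p}[\beta(u;x,g)^2]\ge\frac{\kappa_n}{75}\|g\|^2\qquad\text{whenever }\|g\|\ge4\gamma,$$
*where $\kappa_2:=\gamma$ and $\kappa_3:=\gamma^2\log(1/\gamma)$.*

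These lemmas give the following learner for $n\le3$.

> **Algorithm 1.** Set $\gamma=\frac12\sqrt{\psi_n(\varepsilon)}$. For $t=1,\dots,T$:
> 1. Obtain $p_t$ from the rule of **Lemma 3.2**.
> 2. Let $x^t$ be a median of $p_t$ if $n=1$, and a maximizer of $\Phi_{p_t}$ otherwise.
> 3. Play $x^t$, and pass $\phi_t:=\beta(\,\cdot\,;x^t,\nabla\ell_t(x^t))$ to the rule.

*Remark 2.* The upper bounds on $S_T$ use only that $I-\frac2L\nabla\ell_t$ is nonexpansive. **Theorem 3.1** therefore also gives the minimax cumulative squared residual for an adversarial sequence of nonexpansive maps with an approximate common fixed point.

## 4 Extensions

This section examines how much of the lower bound is due to limited feedback and how much to determinism.

### 4.1 Full information

The losses in **Theorem 3.1** depend on the hidden comparator, so observing them would expose it. A different construction gives small gradients to most comparators at once.

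**Theorem 4.1.** *For every deterministic full-information learner, there are losses satisfying **A1** and $G_T^\star\le G$ on which*
$$S_T=\Omega(TL^2D^2\varepsilon^{3/2})\ \text{ if }n\ge2,\qquad S_T=\Omega(LD\sqrt{TG})\ \text{ if }n\ge7.$$

### 4.2 Randomized learners

With gradient feedback, randomization does not help once the dimension is logarithmic in $T$.

**Theorem 4.2.** *Let $n\ge3$. For every randomized learner with gradient feedback, there is a fixed sequence satisfying **A1** and $G_T^\star\le G$ on which $\mathbb E[S_T]=\Omega(T^{-2/(n-2)}LD\sqrt{TG})$.*

With both randomization and full information, the analog of (2) holds, at an additive cost linear in the dimension.

**Theorem 4.3.** *For randomized full-information learners and every $n\ge1$, the minimax value of $\mathbb E[S_T]$ is*
$$\Theta\big(G+\min\{nL^2D^2,\ LD\sqrt{TG}\}\big).$$
*The upper bound holds under **A1**–**A3**. The lower bound holds for fixed sequences satisfying **A1** and $G_T^\star\le G$.*

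## 5 Conclusion

The $G^\star$ regret bound sharpens the small-loss bound, but it loses two of its properties. The comparator cannot be chosen to minimize the quantity in the bound, and the learner's own gradients need not be small. We found the minimax cost of each loss up to constants. The exact rates remain open for deterministic full-information learners in dimensions two to six, and for randomized gradient-feedback learners in fixed dimension $n\ge2$.

# Appendix

## A Proof of results in Section 2

### A.1 Auxiliary results

A convex $L$-smooth function on $\mathbb R^n$ satisfies [11, Theorem 2.1.5]
$$\ell(x)-\ell(y)-\langle\nabla\ell(y),x-y\rangle\ge\tfrac1{2L}\|\nabla\ell(x)-\nabla\ell(y)\|^2,\tag{4}$$
$$\langle\nabla\ell(x)-\nabla\ell(y),x-y\rangle\ge\tfrac1L\|\nabla\ell(x)-\nabla\ell(y)\|^2.\tag{5}$$

Rescaling the losses and their arguments preserves $\varepsilon$, $S_T/(LD)^2$ and $\rho_T/(LD^2)$. In all lower bounds we therefore let $\mathcal X$ be the unit ball and take $L=D=2$. Then $G=16\varepsilon^2T$ and $LD\sqrt{TG}=16\varepsilon T$.

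The lower bounds of Sections 3 and 4 charge the learner only in the first $N:=\lfloor T/2\rfloor\ge T/3$ rounds. The remaining rounds turn a given comparator into a best decision in hindsight.

**Lemma A.1.** *Suppose $\ell_1,\dots,\ell_N$ satisfy **A1**, and some $u\in\mathcal X$ has*
$$\textstyle\sum_{t=1}^N\|\nabla\ell_t(u)\|^2\le4N\varepsilon^2.\tag{6}$$
*Then linear losses $\ell_{N+1},\dots,\ell_T$ can be appended so that $G_T^\star\le G$ for every choice of $x^\star$.*

*Proof.* Set $\ell_{N+t}(x):=-\langle\nabla\ell_t(u),x\rangle$ for $t\le N$, and set $\ell_T:=0$ if $T$ is odd. Then $\sum_t\nabla\ell_t(u)=0$, so $u$ minimizes $\sum_t\ell_t$. Summing (4) with $(x,y)=(x^\star,u)$ shows that $\nabla\ell_t(x^\star)=\nabla\ell_t(u)$ for all $t$. Hence $G_T^\star=G_T(u)\le8N\varepsilon^2\le G$. ∎

### A.2 Proof of Proposition 2.1

Let $u$ minimize $G_T$ over $\mathcal X$, and write $g_t:=\nabla\ell_t(x^t)$ and $b_t:=\nabla\ell_t(u)$. By (5), (1) and Cauchy–Schwarz,
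$$\textstyle\frac1L\sum_t\|g_t-b_t\|^2\le\sum_t\langle g_t-b_t,x^t-u\rangle\le D\sqrt{2S_T}+D\sqrt{TG_T^{\min}}.$$
Therefore
$$S_T\le2G_T^{\min}+2LD\sqrt{2S_T}+2LD\sqrt{TG_T^{\min}}.$$
The first claim follows from $2LD\sqrt{2S_T}\le\frac12S_T+4L^2D^2$. Under **A3** we have $L^2D^2\le G\le LD\sqrt{TG}$, which gives the second claim. The third follows from (1). ∎

### A.3 Proof of Theorem 2.1

Let $q:=\varepsilon/4$, and let $\xi_t$ be independent Bernoulli variables with mean $q$. Define
$$\ell_t(x):=\xi_t\big(x_1+\tfrac12\min\{x_1,0\}^2\big)-qx_1.$$
These losses satisfy **A1**. They satisfy **A3** because $\nabla\ell_t(-e_1)=-qe_1$. On $\mathcal X$ we have $\|\nabla\ell_t\|^2\le\xi_t+q^2$, so $\mathbb E[G_T^\star]\le2qT$, as used in Remark 1.

**Regret.** For fixed $x$, we have $\mathbb E[\ell_t(x)]=\frac q2\min\{x_1,0\}^2\ge0$. Since $x^t$ is independent of $\xi_t$, the learner's expected loss is nonnegative. The cumulative losses of the decisions $0$ and $e_1$ are $0$ and $Y:=\sum_t(\xi_t-q)$. Hence
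$$\mathbb E[\rho_T(x^\star)]\ge\mathbb E[(-Y)_+]=\tfrac12\mathbb E|Y|.$$
The variance $v:=Tq(1-q)$ satisfies $v\ge\frac3{16}\varepsilon T\ge\frac3{16}$, so $\mathbb E[Y^4]\le v+3v^2\le9v^2$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{v^{3/2}}{\sqrt{\mathbb E[Y^4]}}\ge\frac{\sqrt v}3=\Omega(\sqrt{\varepsilon T}),$$
which is the first claim.

**Trade-off.** If $x_1\le-\frac12$, then $\mathbb E[\ell_t(x)]\ge q/8$. Otherwise $\mathbb E\|\nabla\ell_t(x)\|^2\ge q(\frac12-q)^2\ge q/16$. Since $\ell_t(0)=0$, we obtain $\mathbb E[2\rho_T(x^\star)+S_T]\ge qT/16$. ∎

## B Proof of results in Section 3

### B.1 Proof of Lemma 3.1

Put $d:=u-x$. By (5) with $L=2$, the map $I-\nabla\ell$ is nonexpansive. Thus $\|d+g-\nabla\ell(u)\|\le\|d\|$, which implies $\|\nabla\ell(u)\|\ge\beta(u;x,g)$.

For the converse, let $q$ be the projection of $d+g$ onto the ball of radius $\|d\|$ centered at the origin. There is a symmetric matrix $Q$ with $\|Q\|\le1$ and $Qd=q$. If $q=0$, take $Q=0$. Otherwise take $\|q\|/\|d\|$ times a reflection, or the identity, that sends $d/\|d\|$ to $q/\|q\|$. The function
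$$\ell(w):=\langle g,w-x\rangle+\tfrac12\langle w-x,(I-Q)(w-x)\rangle$$
is convex and $2$-smooth. Its gradient at $u$ is $d+g-q$, whose norm is $\beta(u;x,g)$. ∎

### B.2 Proof of Lemma 3.2

We use the guarantee of Hedge [3, Theorem 2]. Suppose there are at most $K$ experts with losses in $[0,B]$. Start from uniform weights, and multiply each weight by $\exp(-\eta\cdot\text{loss}/B)$ in each round. The cumulative mixture loss $W$ and the cumulative loss $W'$ of any expert then satisfy
$$W\le\frac{\eta W'+B\log K}{1-\exp(-\eta)}\le(1+\eta)\Big(W'+\frac{B\log K}{\eta}\Big).\tag{7}$$

**The tree.** A set of diameter at most $\delta$ lies in a ball of radius $\delta$, which is covered by $9^n$ balls of radius $\delta/4$. We can therefore partition $\mathcal X$ recursively so that each cell at depth $j$ has diameter at most $2^{-j}$ and at most $9^n$ nonempty children. Stop at depth $J:=\lceil\log_4T\rceil$. With $\eta_j:=2^{-j/2}$, the oscillation of $\phi_t$ on a cell of depth $j$ is at most $2\eta_j^2$.

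**The rule.** Each cell $A$ holds a distribution $p_t^A$ supported in $A$. A leaf holds a fixed point mass. An internal cell $A$ of depth $j$ mixes the distributions of its children by Hedge with $\eta=\eta_j$ and $B=16\eta_j^2$. The loss of a child $A'$ is $\mathbb E_{p_t^{A'}}[\phi_t^2]$. The cell updates its weights only in rounds where $\inf_A\phi_t\le2\eta_j$. The output is $p_t:=p_t^{\mathcal X}$.

**Analysis.** Let $W(A):=\sum_t\mathbb E_{p_t^A}[\phi_t^2]$. In rounds where $A$ updates, $\phi_t\le4\eta_j$ on $A$, so (7) applies to those rounds. In the other rounds, $\sup_A\phi_t\le(1+\eta_j)\inf_A\phi_t$, so the loss of $A$ is at most $(1+\eta_j)^2$ times the loss of any child. For every child $A'$, it follows that
$$W(A)\le(1+\eta_j)^2\big(W(A')+16\eta_jn\log9\big).$$
The leaf $A$ containing $x$ satisfies
$$\textstyle W(A)\le2\sum_t\phi_t(x)^2+8T4^{-J}\le2\sum_t\phi_t(x)^2+8.$$
Iterate from this leaf to the root. Both $\sum_{j\ge0}\eta_j$ and $\prod_{j\ge0}(1+\eta_j)^2$ are absolute constants, which proves the lemma. ∎

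### B.3 Proof of Lemma 3.3

The function $\Phi_p$ is positive and continuous, and it vanishes at infinity. It therefore has a maximizer $x$. All expectations below are over $u\sim p$. Write
$$r:=\|u-x\|,\qquad s^2:=r^2+\gamma^2,\qquad\bar s^2:=r^2+1.$$

**Step 1: first-order optimality.** The equation $\nabla\Phi_p(x)=0$ reads
$$\mathbb E[\lambda\,(u-x)]=0,\qquad\text{where }\lambda:=\frac1{s^2}-\frac1{\bar s^2}=\frac{1-\gamma^2}{s^2\bar s^2}>0.\tag{8}$$
Thus $x$ is a convex combination of points of $\mathcal X$. Consequently $x\in\mathcal X$, $r\le1$, and $\frac38s^{-2}\le\lambda\le s^{-2}$.

Fix a unit vector $e$, and decompose $u-x=ae+v$ with $v\perp e$. Put $h:=\sqrt{a^2+\gamma^2}$ and $\bar h:=\sqrt{a^2+1}$, so that $s^2=\|v\|^2+h^2$ and $\bar s^2=\|v\|^2+\bar h^2$.

By (8), $\mathbb E[\lambda a]=0$. Hence $\mathbb E[\lambda(a+\gamma)_+]$ is at least $\gamma\mathbb E[\lambda]$, and it is also at least $\mathbb E[\lambda a_+]=\frac12\mathbb E[\lambda|a|]$. It follows that
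$$\mathbb E\Big[\frac{(a+\gamma)_+}{s^2}\Big]\ge\mathbb E[\lambda(a+\gamma)_+]\ge\frac13\mathbb E[\lambda(\gamma+|a|)]\ge\frac18\mathbb E\Big[\frac h{s^2}\Big].\tag{9}$$

**Step 2: global optimality.** For $w\perp e$, define
$$\Delta_w(h):=\log\frac{\|v-w\|^2+h^2}{\|v\|^2+h^2}.$$
The inequality $\Phi_p(x)\ge\Phi_p(x+w)$ says that
$$\mathbb E[\Delta_w(h)]\ge\mathbb E[\Delta_w(\bar h)].\tag{10}$$
We integrate (10) over $w$ to bound $\mathbb E[h/s^2]$ from below.

*Case $n=2$.* Identify $e^\perp$ with $\mathbb R$ and put $\zeta:=h+\mathrm iv$. Then $\Delta_\tau(h)+\Delta_{-\tau}(h)=2\log|1+\tau^2/\zeta^2|$. The identity
$$\int_0^\infty\log(1+\tau^2/\zeta^2)\,\frac{\mathrm d\tau}{\tau^2}=\frac\pi\zeta$$
holds for real $\zeta>0$ by integration by parts, and it extends analytically to $\operatorname{Re}\zeta>0$. Taking real parts gives
$$\int_0^\infty[\Delta_\tau(h)+\Delta_{-\tau}(h)]\,\frac{\mathrm d\tau}{\tau^2}=\frac{2\pi h}{s^2}.$$
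The same formula holds for $(\bar h,\bar s)$. Since $\bar h\ge1$ and $\bar s^2\le2$, inequality (10) yields
$$\mathbb E[h/s^2]\ge\mathbb E[\bar h/\bar s^2]\ge\tfrac12.\tag{11}$$

*Case $n=3$.* Let $M_\tau(h)$ be the average of $\Delta_w(h)$ over the circle $\|w\|=\tau$ in $e^\perp$. For $A>B\ge0$, we have the classical formula
$$\frac1{2\pi}\int_0^{2\pi}\log(A-B\cos\varphi)\,\mathrm d\varphi=\log\frac{A+\sqrt{A^2-B^2}}2.$$
Taking $A=s^2+\tau^2$ and $B=2\tau\|v\|$ gives
$$M_\tau(h)=\log\frac{s^2+\tau^2+\sqrt{(s^2-\tau^2)^2+4\tau^2h^2}}{2s^2}.$$
The square root is at most $|s^2-\tau^2|+2\tau h$, so $M_\tau(h)\le2(\log(\tau/s))_++\tau h/s^2$. Using $h\ge\gamma$, we obtain
$$\int_\gamma^1M_\tau(h)\,\frac{\mathrm d\tau}{\tau^3}\le\frac1{2s^2}+\frac h{\gamma s^2}\le\frac{3h}{2\gamma s^2}.$$
For $(\bar h,\bar s)$, the square root is at least $\bar s^2$, because $4\bar h^2\ge2\bar s^2$. Hence $M_\tau(\bar h)\ge\log(1+\tau^2/4)\ge\tau^2/5$ for $\tau\le1$, and
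$$\int_\gamma^1M_\tau(\bar h)\,\frac{\mathrm d\tau}{\tau^3}\ge\frac15\log\frac1\gamma.$$
Combining the last two displays with (10) gives
$$\mathbb E[h/s^2]\ge\tfrac2{15}\gamma\log(1/\gamma).\tag{12}$$

**Step 3: the gradient bound.** First let $g=4\gamma e$. We have
$$\|u-x+g\|^2-r^2=8\gamma(a+2\gamma)\qquad\text{and}\qquad\|u-x+g\|+r\le2r+4\gamma\le\sqrt{20}\,s.$$
Since $(a+2\gamma)_+^2\ge4\gamma(a+\gamma)_+$, it follows that
$$\beta(u;x,g)^2\ge\frac{64\gamma^2(a+2\gamma)_+^2}{20s^2}\ge\frac{4\gamma}5\|g\|^2\,\frac{(a+\gamma)_+}{s^2}.$$
By (9), $\mathbb E[\beta^2]\ge\frac\gamma{10}\|g\|^2\,\mathbb E[h/s^2]$. Inequalities (11) and (12) now prove the claim for $\|g\|=4\gamma$.

Finally, $\beta$ is convex in $g$ and vanishes at $g=0$. Thus $\beta(u;x,cg)\ge c\,\beta(u;x,g)$ for $c\ge1$, which extends the claim to all $\|g\|\ge4\gamma$. ∎

### B.4 Proof of Theorem 3.1

Write $\psi:=\psi_n(\varepsilon)\le1$ and $\Lambda:=1+\log(1/\varepsilon)$.

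**Upper bound.** For $n\ge4$, use **Proposition 2.1**. For $n\le3$, normalize to $L=2$ and $D=1$, so that $G=4\varepsilon^2T\ge4$. Run **Algorithm 1**, and write $g_t:=\nabla\ell_t(x^t)$.

Each $\phi_t$ is $2$-Lipschitz, and $\phi_t\le\|\nabla\ell_t\|$ by **Lemma 3.1**. By **Lemma 3.2** and **A3**,
$$\textstyle\sum_t\mathbb E_{p_t}[\phi_t^2]\le C_0(G+3)\le8C_0\varepsilon^2T.$$

If $n=1$, then $g_t(u-x^t)\ge0$ with $p_t$-probability at least $\frac12$, and on this event $\phi_t(u)=|g_t|$. Hence $S_T\le16C_0\varepsilon^2T$.

If $n\in\{2,3\}$, apply **Lemma 3.3** in the rounds with $\|g_t\|\ge4\gamma$. This gives
$$S_T\le16\gamma^2T+600\,C_0\,\varepsilon^2T/\kappa_n.$$
The first term equals $4\psi T$. For $n=2$, we have $\kappa_2=\varepsilon^2/(2\psi)$. For $n=3$, we have $\log(1/\gamma)\ge\Lambda/2$, so $\kappa_3\ge\psi\Lambda/8=\varepsilon^2/(8\psi)$. In both cases $S_T=\mathcal O(\psi T)$.

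**Lower bound.** Use the normalization of Appendix A.1, and now set $\gamma:=\sqrt\psi$. In round $t\le N$, answer $x^t$ with the value $0$ and the gradient $g_t:=\gamma\sigma_te_n$, where $\sigma_t\in\{\pm1\}$ satisfies $\sigma_tx_n^t\ge0$. These answers determine $x^1,\dots,x^N$. It remains to find losses consistent with them.

Let $m:=\min\{n-1,3\}$. Draw $u$ uniformly from the unit ball of $\operatorname{span}(e_1,\dots,e_m)$, with $u=0$ if $m=0$. Fix $t$ and put $r:=\|u-x^t\|$. Comparing volumes gives $\Pr(r\le\tau)\le\tau^m$. Since $\langle g_t,u-x^t\rangle\le0$,
$$\beta(u;x^t,g_t)\le\sqrt{r^2+\gamma^2}-r\le\frac{\gamma^2}{\max\{r,\gamma\}}.$$
Therefore
$$\mathbb E[\beta(u;x^t,g_t)^2]\le\gamma^4\int_\gamma^\infty\frac{2\Pr(r\le\tau)}{\tau^3}\,\mathrm d\tau\le\gamma^4\Big(1+2\int_\gamma^1\tau^{m-3}\,\mathrm d\tau\Big).$$
For $m=0,1,2,3$, the right side is at most
$$\gamma^2,\qquad2\gamma^3,\qquad\gamma^4\big(\Lambda+\tfrac12\log\Lambda\big),\qquad3\gamma^4,$$
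respectively. By the definition of $\psi_n$, each is at most $3\varepsilon^2$.

Hence some $u$ satisfies $\sum_{t\le N}\beta(u;x^t,g_t)^2\le3N\varepsilon^2$. Fix it, and let $\ell_t$ be the quadratic given by **Lemma 3.1** for $(u,x^t,g_t)$. These losses reproduce the answers above and satisfy (6). Complete the sequence by **Lemma A.1**. Then $S_T\ge N\gamma^2\ge T\psi/3=TL^2D^2\psi/48$. ∎

## C Proof of results in Section 4

### C.1 Auxiliary results

Write points as $x=(z,y)\in\mathbb R^{n-1}\times\mathbb R$, and fix $\gamma>0$. Given a closed proper convex function $F$ on $\mathbb R^{n-1}$ and a sign $\sigma$, define
$$f(z,y):=\max\{F(z),\ \gamma\sigma y,\ -\gamma^2\},\qquad\ell_{F,\sigma}(x):=\min_w\big\{f(w)+\tfrac12\|w-x\|^2\big\}.$$
The Moreau envelope $\ell_{F,\sigma}$ is convex and $1$-smooth. If $w$ is the minimizer, then $\nabla\ell_{F,\sigma}(x)=x-w\in\partial f(w)$ [10]. Let $\ell^0_\sigma$ be the envelope of $f^0(z,y):=\max\{\gamma\sigma y,-\gamma^2\}$.

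**Lemma C.1.**

1. *If $F(z)\le-\gamma^2$, then $\ell_{F,\sigma}$ and $\ell_\sigma^0$ have the same value and gradient at $(z,y)$. Moreover, $\|\nabla\ell_\sigma^0(z,y)\|=\gamma$ whenever $\sigma y\ge0$.*
2. *If $F(v)\ge0$ and $q\in\partial F(v)$, then $\|\nabla\ell_{F,\sigma}(v,0)\|\le\|q\|$. If $F(v)\le0$, then $\|\nabla\ell_{F,\sigma}(v,0)\|\le\gamma$.*

*Proof.* For part 1, we have $f\ge f^0$ everywhere, with equality on the line $\{z\}\times\mathbb R$. The minimizer for $f^0$ lies on this line, so it is also the minimizer for $f$. When $\sigma y\ge0$, it equals $(z,y-\gamma\sigma)$.

For part 2, let $u:=(v,0)$ and $b:=\nabla\ell_{F,\sigma}(u)\in\partial f(u-b)$. For any $q'\in\partial f(u)$, monotonicity of $\partial f$ gives $\langle q'-b,b\rangle\ge0$, so $\|b\|\le\|q'\|$. Take $q'=(q,0)$ in the first case and $q'=\gamma\sigma e_n$ in the second. ∎

Each construction below verifies (6) and is then completed by **Lemma A.1**. The random constructions are independent of the learner's randomness, so averaging yields a fixed sequence.

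### C.2 Proof of Theorem 4.1

After seeing $x^t=(z^t,y^t)$, the adversary chooses $\sigma_t$ with $\sigma_ty^t\ge0$ and a function $F_t$ with $F_t(z^t)=-\gamma^2$. It reveals $\ell_t:=\ell_{F_t,\sigma_t}$. By **Lemma C.1**, $S_T\ge N\gamma^2$. We verify (6) on average over a random comparator $(v,0)$, drawn after the losses have been determined.

**Case $n\ge2$.** Take $\gamma^2:=\varepsilon^{3/2}$ and $F_t(z):=\varepsilon|z_1-z_1^t|-\gamma^2$. Let $v$ be uniform on the segment $[-e_1,e_1]$. Then $\Pr(F_t(v)<0)\le\gamma^2/\varepsilon$, and **Lemma C.1** gives
$$\mathbb E\|\nabla\ell_t(v,0)\|^2\le\varepsilon^2+\gamma^4/\varepsilon=2\varepsilon^2.$$

**Case $n\ge7$.** Take $\gamma^2:=\varepsilon$. Let $\Sigma$ be the unit sphere of $\operatorname{span}(e_1,\dots,e_6)\subseteq\mathbb R^{n-1}$, and define
$$F_t(z):=\varepsilon\sup_{\theta\in\Sigma\setminus\{z^t\}}\frac{\langle\theta,z\rangle-1}{1-\langle\theta,z^t\rangle}.$$
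The denominators are positive because $\|z^t\|\le1$. So $F_t$ is closed, proper and convex, and $F_t(z^t)=-\varepsilon$. At any $v\in\Sigma\setminus\{z^t\}$, the supremum equals $0$ and is attained at $\theta=v$. By **Lemma C.1**,
$$\|\nabla\ell_t(v,0)\|\le\frac{\varepsilon}{1-\langle v,z^t\rangle}.$$

Let $v$ be uniform on $\Sigma$. Then $\langle v,z^t\rangle$ has the law of $av_1$ for some $a\in[0,1]$. The function $a\mapsto\mathbb E[(1-av_1)^{-2}]$ is even and convex on $[-1,1]$, so it is largest at $a=1$. The density of $v_1$ is $\frac8{3\pi}(1-\tau^2)^{3/2}$. Hence
$$\mathbb E\|\nabla\ell_t(v,0)\|^2\le\frac{8\varepsilon^2}{3\pi}\int_{-1}^1(1+\tau)^{3/2}(1-\tau)^{-1/2}\,\mathrm d\tau=4\varepsilon^2.$$

In both cases, some realization of $v$ satisfies (6). ∎

### C.3 Proof of Theorem 4.2

Let $\delta:=\frac12T^{-2/(n-2)}$ and $\gamma^2:=\varepsilon\delta$. Draw $\theta$ uniformly from the unit sphere of $\mathbb R^{n-1}$, and draw independent uniform signs $\sigma_t$. For $t\le N$, use $\ell_t:=\ell_{F,\sigma_t}$ with $F(z):=\varepsilon(\langle\theta,z\rangle-1)$. By **Lemma C.1**, the comparator $(\theta,0)$ satisfies (6).

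Let $\tilde x^t=(\tilde z^t,\tilde y^t)$ be the decisions that the learner would make, with the same random seed, on the losses $\ell_{\sigma_t}^0$. This reference run is independent of $\theta$. Since $\tilde x^t$ is independent of $\sigma_t$, its expected non-stationarity is at least $N\gamma^2/2$.

The variable $1-\theta_1^2$ has the $\mathrm{Beta}(\frac{n-2}2,\frac12)$ distribution. Rescaling the defining integral shows that its distribution function at $c\in[0,1]$ is at most $c^{(n-2)/2}$. For every $\|z\|\le1$, it follows that
$$\Pr(\langle\theta,z\rangle>1-\delta)\le\tfrac12(2\delta)^{(n-2)/2}=\tfrac1{2T}.$$

Conditionally on the seed and the signs, with probability at least $\frac12$ we thus have $F(\tilde z^t)\le-\gamma^2$ for all $t\le N$. On this event, **Lemma C.1** and induction on $t$ show that the actual run coincides with the reference run. Therefore
$$\mathbb E[S_T]\ge N\gamma^2/4=\Omega(\varepsilon T^{1-2/(n-2)}).\qquad∎$$

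### C.4 Proof of Theorem 4.3

**Upper bound.** Normalize to $L=2$ and $D=1$. Apply **Lemma 3.2** to the $2$-Lipschitz functions $\phi_t:=\|\nabla\ell_t\|$, and sample $x^t\sim p_t$. This gives $\mathbb E[S_T]\le C_0(G+n)$. Use this learner or AdaGrad-Norm, whichever has the smaller guarantee.

**Lower bound.** Return to the normalization of Appendix A.1. The losses $\ell_t(x)=\varepsilon x_1$ force $S_T=G_T^\star=G/16$. This settles $n\le6$, because $G\ge L^2D^2$. For $n\ge7$, it remains to prove $\mathbb E[S_T]=\Omega(\min\{n,\varepsilon T\})$.

*Candidates.* Let $k:=\min\{\lfloor(n-1)/6\rfloor,\lfloor N/2\rfloor\}\ge1$. Choose unit vectors $\theta_\omega\in\mathbb R^{n-1}$, indexed by $\omega\in\{0,1\}^k$, with pairwise inner products at most $\frac12$. They can be selected greedily from $\{\pm1\}^{6k}/\sqrt{6k}$. Indeed, by Hoeffding's inequality, each choice excludes a fraction at most $\exp(-6k/8)<2^{-k}$ of this set.

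Say that $z$ is *near* $\omega$ if $\langle\theta_\omega,z\rangle>\frac78$. A point of the unit ball is near at most one $\omega$, because $\|\theta_\omega+\theta_{\omega'}\|\le\sqrt3<\frac74$ for $\omega\ne\omega'$.

*Losses.* Set $\gamma^2:=\varepsilon/8$ and $F(z):=\varepsilon\max_\omega(\langle\theta_\omega,z\rangle-1)$. Divide the first $N$ rounds into $k$ blocks of length $B:=\lfloor N/k\rfloor\ge2$, with zero losses in any leftover rounds. Independently draw a uniform $\omega^\star\in\{0,1\}^k$, uniform signs $\sigma_t$, and a uniform position $\pi_j\in\{1,\dots,B\}$ for each block $j$.

At position $\pi_j$ of block $j$, use the convex $1$-smooth loss
$$\tfrac12\operatorname{dist}(z,K_j)^2,\qquad K_j:=\operatorname{conv}\{\theta_\omega:\omega_j=\omega_j^\star\}.$$
Its gradient has norm $\operatorname{dist}(z,K_j)$. At all other positions, use $\ell_{F,\sigma_t}$. Every gradient at $(\theta_{\omega^\star},0)$ has norm at most $\varepsilon$, so (6) holds.

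*Cost of a block.* Fix $j$, and condition on the learner's seed and on the losses before block $j$. The variables $\pi_j$, $\omega_j^\star$ and the signs of the block remain independent and uniform.

Let $\tilde x^i=(\tilde z^i,\tilde y^i)$ be the decision that the learner would make at position $i$ if every loss in the block were $\ell_{F,\sigma_t}$. It is independent of $\pi_j$, of $\omega_j^\star$, and of the sign at position $i$. It equals the actual decision whenever $i\le\pi_j$. Fix $i\le B/2$ and condition on $\tilde x^i$.

- Suppose $\tilde z^i$ is near some $\omega$. With probability $\frac1{2B}$, we have $\pi_j=i$ and $\omega_j^\star\ne\omega_j$. Then $\langle\theta_\omega,\cdot\rangle\le\frac12$ on $K_j$, so $\operatorname{dist}(\tilde z^i,K_j)\ge\frac38$. The expected squared gradient norm at position $i$ is at least $\frac1{16B}$.
- Otherwise $F(\tilde z^i)\le-\gamma^2$. With probability at least $\frac14$, we have $\pi_j>i$ and the sign $\sigma$ at position $i$ satisfies $\sigma\tilde y^i\ge0$. By **Lemma C.1**, the expected squared gradient norm is at least $\gamma^2/4=\varepsilon/32$.

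Each block has $\lfloor B/2\rfloor\ge B/3$ such positions. Since $kB\ge N/2$ and $k=\Omega(\min\{n,T\})$, summing over the blocks gives
$$\mathbb E[S_T]\ge\frac13\min\Big\{\frac k{16},\ \frac{\varepsilon N}{64}\Big\}=\Omega(\min\{n,\varepsilon T\}).\qquad∎$$
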